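\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\dist}{dist}

\title{The Complexity of Competitive Division\\ with Few Agents or Few Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact competitive allocations of divisible chores among agents with additive disutilities and possibly unequal budgets. Br\^anzei and Sandomirskiy~\cite{BS24} showed that all competitive utility profiles can be listed in polynomial time if the number of agents $n$ or the number of chores $m$ is fixed. The degree of the polynomial grows with the fixed parameter. The recent proofs of CLS-completeness~\cite{KMN26,LMTYZ26} do not tell whether this growth is necessary when only one equilibrium is wanted.

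We show that it is, assuming that End-of-Potential-Line requires time exponential in the size of its circuits. Under this hypothesis, finding one competitive allocation takes time $L^{\Omega(n)}$ with $n$ agents and $L^{\Omega(m)}$ with $m$ chores, where $L$ is the input length. Up to the constant in the exponent, this is the cost of listing all competitive profiles. The same conditional bounds hold for exchange economies with goods and separable piecewise-linear utilities.

The hard instances have unequal budgets and numbers of very different magnitudes. Without any hypothesis, we give an exact algorithm that runs in time $m^{O(m)}\mathrm{poly}(L)$ if the ratios of budgets are polynomially bounded, in particular for equal budgets, and in time $n^{O(n)}\mathrm{poly}(L)$ if the ratios of each agent's disutilities are polynomially bounded.
\end{abstract}

\section*{List of Symbols}
\begin{tabular}{ll}
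$n,\ m,\ L$ & \textbf{Size of a problem:} agents, chores, and length of the binary encoding.\\
$\vec d,\ \vec b$ & \textbf{Disutilities and budgets,} all positive.\\
$\vec z,\ \vec p$ & \textbf{Allocation and prices.}\\
$N$ & \textbf{Size of an End-of-Potential-Line instance.}\\
$\theta(v)$ & \textbf{Subset sum} of the sequence $\theta$ selected by the binary digits of $v$.\\
$\Gamma_\theta,\ F_\theta$ & \textbf{Knapsack staircase} of $\theta$ and the corresponding gate.\\
$s_+,\ \one_i$ & The number $\max\{s,0\}$ and the $i$-th unit vector.
\end{tabular}

\section{Introduction}

The competitive rule divides resources by simulating a market. Each agent gets a budget of virtual money, and prices are set so that individually optimal choices clear the market. The outcome is Pareto optimal, and with equal budgets it is envy-free. For goods and additive utilities, it solves a convex program and can be found in polynomial time.

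\paragraph{Chores in small groups.} Bogomolnaia, Moulin, Sandomirskiy, and Yanovskaya~\cite{BMSY17} extended the rule to chores and found that convexity is lost: there may be many isolated equilibria. Computing one of them is now known to be CLS-complete~\cite{KMN26,LMTYZ26}.

In many applications, however, one side of the market is small: a few colleagues share many tasks, or many workers share a few kinds of duty. For such problems, Br\^anzei and Sandomirskiy~\cite{BS24} list all competitive utility profiles by inspecting every face of the Pareto frontier. They use $m^{O(n^2)}$ operations for fixed $n$ and $n^{O(m^2)}$ for fixed $m$. Enumerating cells of a hyperplane arrangement, as in~\cite{DK08,GM20}, makes the exponent linear (Remark~\ref{rem:upper}).

A rule needs only one equilibrium, and it would be natural to expect that one can be found without searching the whole frontier. CLS-completeness leaves room for a running time such as $2^n\mathrm{poly}(L)$. We ask whether such a shortcut exists.

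\subsection{Our Contributions}

Our lower bound rests on End-of-Potential-Line, the standard combinatorial complete problem for CLS (Section~\ref{sec:eopl}). We use the following analogue of the exponential time hypotheses for satisfiability~\cite{IP01} and for PPAD~\cite{BPR16}.

\begin{hypothesis}[ETH for CLS]
There is $\varepsilon_0>0$ such that no algorithm solves all End-of-Potential-Line instances with circuits of total size $N$ in time $O(2^{\varepsilon_0N})$.
\end{hypothesis}

\begin{theorem}[\textbf{Main Theorem}]\label{th:main}
Assume ETH for CLS. There is a constant $\gamma>0$ such that, for chore division problems with additive disutilities and arbitrary budgets,
\begin{itemize}
\item for every sufficiently large fixed $n$, no algorithm finds an exact competitive allocation in all problems with at most $n$ agents in time $O(L^{\gamma n})$;
\item for every sufficiently large fixed $m$, no algorithm finds one in all problems with at most $m$ chores in time $O(L^{\gamma m})$.
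\end{itemize}
In particular, there is no algorithm with running time $f(n)L^{o(n)}$ or $f(m)L^{o(m)}$ for any function~$f$. Nor is there one with running time $2^{o(n+m)}\mathrm{poly}(L)$.
\end{theorem}

All competitive profiles can be listed in time $L^{O(\min\{n,m\})}$. So, under the hypothesis, \emph{finding one equilibrium is as hard as finding them all, up to a constant factor in the exponent.}

The hard problems with few agents contain very small chores, and those with few chores contain very small budgets. Our second result, which is unconditional, shows that a shortcut exists when these are absent. Write
\[
\Delta=\max_{i,j,j'}\frac{d_{i,j}}{d_{i,j'}}\qquad\text{and}\qquad \Delta_b=\max_{i,i'}\frac{b_i}{b_{i'}},
\]
where $d_{i,j}$ is the disutility of agent $i$ for chore $j$ and $b_i$ is her budget.

\begin{theorem}\label{th:fpt}
An exact competitive allocation can be computed in time
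\[
\min\big\{n^{O(n)}\Delta^2,\ m^{O(m)}\Delta_b^2\big\}\cdot\mathrm{poly}(L).
\]
In particular, for equal budgets the problem is fixed-parameter tractable in the number of chores.
\end{theorem}

\textbf{\emph{Overview of the reduction.}} For every $k\le N$, we turn an instance of size $N$ into a market with $O(k)$ agents and $k\cdot2^{O(N/k)}$ chores. A chore can only compare the burdens of agents with one another, so it is not clear how a few agents could evaluate a large circuit. Two ideas make this possible.

First, the whole instance fits into a function of a \emph{constant} number of real variables. It is a quadratic polynomial plus a few convex functions of one variable, which are described by subset sums of superincreasing sequences. These functions store the circuits and have exponentially many linear pieces.

Second, each such function is the minimal energy of a network with few nodes. Two additional nodes and $O(M)$ additional comparisons suffice to repeat any pattern of kinks $M$ times. After $k$ rounds with $M=2^{O(N/k)}$, all the subset sums appear. Nodes then become agents and comparisons become chores, or the other way around.

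\textbf{\emph{Our method and existing techniques.}} The closest works are the two proofs of CLS-completeness, by Kroer, Mehta, and Nan~\cite{KMN26} and by Liu, Ma, Tao, Yang, and Zheng~\cite{LMTYZ26}. Both start from quadratic programs and spend new agents and chores on every variable and every bit of precision. They therefore give no lower bound for fixed $n$ or $m$.

We share several ingredients with them. Both observe that a market with nearly identical agents contributes a quadratic term of fixed sign, and both correct it by piecewise-linear approximations of parabolas. For this purpose \cite{KMN26} uses the counting network of Disser and Skutella~\cite{DS18}, which goes back to Zadeh~\cite{Zad73}. Our Lemma~\ref{lm:unfold} extends its doubling step to arbitrary walks along arbitrary staircases. Section~\ref{sec:market} follows the same lines as the last step of~\cite{KMN26}: paired agents and chores, acyclic transfers, and rounding by a linear program. The difference is that our comparisons do not cost agents.

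Representing lines by valleys of a potential is due to Hub\'a\v cek and Yogev~\cite{HY20}. Fearnley, Goldberg, Hollender, and Savani~\cite{FGHS24} used quadratic penalties to simulate gates together with backpropagation. That superincreasing knapsacks can evaluate circuits goes back to Karloff and Ruzzo~\cite{KR89}. Grouping $N$ bits into $k$ blocks is standard in parameterized lower bounds~\cite{CHKX06}.

\textbf{\emph{Implications for goods.}} Devanur and Kannan~\cite{DK08} compute equilibria of exchange economies with separable piecewise-linear concave utilities in polynomial time if the number of goods or of agents is fixed. Under ETH for CLS, the degree of any such algorithm must grow at least linearly in the fixed parameter (Corollary~\ref{cor:goods}).

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} contains definitions. Section~\ref{sec:main} states the reduction and derives Theorem~\ref{th:main}. Sections~\ref{sec:function}, \ref{sec:network}, and~\ref{sec:market} construct the function, the network, and the market. Section~\ref{sec:fpt} proves Theorem~\ref{th:fpt}, and Section~\ref{sec:end} lists open questions.

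\subsection{Related Work}

\paragraph{Exact algorithms.} Cell enumeration was introduced for markets in~\cite{DK08} and applied to mixtures of goods and chores in~\cite{GM20}. The algorithm of~\cite{BS24} is explicit and strongly polynomial. It handles few chores through a symmetry between agents and items, and both of our theorems use a version of this symmetry. Disutility matrices of rank two admit a strongly polynomial algorithm~\cite{KMN26}.

\paragraph{Approximate equilibria.} An $\varepsilon$-approximate equilibrium can be found in time polynomial in $L$ and $1/\varepsilon$~\cite{BCM22,CGMM22,CKMN24}. The iteration behind Theorem~\ref{th:fpt} is a difference-of-convex method of the kind studied by Chen, Jiang, and So~\cite{CJS24}, and its potential comes from~\cite{CKMN24}. Our contribution there is the bound on the number of steps before exact termination.

\section{Preliminaries}\label{sec:prelim}

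\subsection{The competitive rule}

A \emph{chore division problem} consists of positive rational disutilities $d_{i,j}$ and budgets $b_i$, for agents $i\in[n]$ and chores $j\in[m]$. These are the absolute values of the negative quantities used in~\cite{BS24}. An \emph{allocation} is a matrix $\vec z\ge0$ with $\sum_i z_{i,j}=1$ for each $j$. Its \emph{consumption graph} consists of the pairs with $z_{i,j}>0$.

\begin{definition}
An allocation $\vec z$ is \emph{competitive} if there are prices $\vec p>0$ such that every agent $i$ earns her budget, $\sum_j p_jz_{i,j}=b_i$, and $z_{i,j}>0$ only if $j$ maximizes $p_j/d_{i,j}$.
\end{definition}

Competitive allocations always exist~\cite{BMSY17,BS24}. Let $D_i=\sum_j d_{i,j}z_{i,j}$. At a competitive allocation, $p_j/d_{i,j}\le b_i/D_i$, with equality if $z_{i,j}>0$. Hence
\begin{equation}\label{eq:ce}
z_{i,j}>0\quad\Longrightarrow\quad i\text{ maximizes }\frac{D_i}{b_i\,d_{i,j}}\text{ over the agents.}
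\end{equation}

\subsection{End-of-Potential-Line}\label{sec:eopl}

An instance has vertices $0,\dots,U-1$, where $U$ is a power of two. It is given by Boolean circuits with fan-in two that compute a successor $S(v)$, a predecessor $P(v)$, and a nonnegative integer $V(v)$. Its size $N$ is the total number of inputs, gates, and outputs. There is an edge $v\to v'$ if $S(v)=v'$, $P(v')=v$, and $V(v)<V(v')$. The edges form disjoint paths, called \emph{lines}. We are given that $V(0)=0$ and that a line starts at $0$. A \emph{solution} is any endpoint of a line other than $0$.

The problem comes from~\cite{HY20,FGMS20} and is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{FGHS23,GHJ22}. If the circuits are replaced by oracles, it requires exponentially many queries~\cite{HY20}. ETH for CLS says that seeing the circuits does not make it subexponential. This is a stronger assumption than $\mathrm{CLS}\ne\mathrm{FP}$.

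In the reduction, constants in $O(\cdot)$ are absolute. A rational number is \emph{moderate} if its numerator and denominator have $O(N)$ bits.

\subsection{Staircases}

A \emph{staircase} is a path in the $(e,f)$-plane made of finitely many horizontal and vertical pieces, going right and up. If its first and last pieces are rays, it is the graph of the subdifferential $\partial h$ of a convex piecewise-linear function $h$, which may take the value $+\infty$. Its transpose is then the graph of $\partial h^*$, where $h^*$ is the conjugate function. In this case every $s\in\R$ equals $e+f$ for a unique point $(e,f)$ of the staircase, and we put $F(s)=e$. The function $F$ is continuous with slopes $0$ and $1$, and
\begin{equation}\label{eq:prox}
F(s)=\arg\min_e\ h(e)+\tfrac12(e-s)^2,\qquad s-F(s)=\arg\min_f\ h^*(f)+\tfrac12(f-s)^2 .
\end{equation}
For example, if $h$ is zero on $[0,\infty)$ and infinite elsewhere, then $F(s)=s_+$.

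A finite sequence $\theta=(\theta_0,\theta_1,\dots)$ is \emph{superincreasing} if $\theta_i>\sum_{j<i}\theta_j$ for all $i$. Let $|\theta|$ be its length. For an integer $0\le v<2^{|\theta|}$ with binary digits $v_i$, put $\theta(v)=\sum_i v_i\theta_i$. This is increasing in $v$.

\begin{definition}
The \emph{knapsack staircase} $\Gamma_\theta$ has a vertical piece from $(\theta(v),v-\frac12)$ to $(\theta(v),v+\frac12)$ for each $v$, and is horizontal elsewhere. Its function $F$ is denoted by $F_\theta$.
\end{definition}

\section{The Hardness of Finding One Competitive Allocation}\label{sec:main}

The following theorem needs no hypothesis.

\begin{theorem}\label{th:red}
Given an End-of-Potential-Line instance of size $N$ and an integer $1\le k\le N$, one can construct
\begin{itemize}
\item a chore division problem with $O(k)$ agents and $k\cdot2^{O(N/k)}$ chores, and
\item a chore division problem with $O(k)$ chores and $k\cdot2^{O(N/k)}$ agents,
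\end{itemize}
such that a solution of the instance can be recovered from the consumption graph of any competitive allocation of either problem. The construction and the recovery take time $(N2^{N/k})^{O(1)}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lm:valley} and~\ref{lm:lift} give a function of $O(1)$ variables whose approximate critical points reveal solutions. Lemma~\ref{lm:network} gives a network with $O(k)$ nodes and $k\cdot2^{O(N/k)}$ hinges whose balanced points are such critical points. Lemma~\ref{lm:market} turns the network into the two problems and recovers a balanced point from a consumption graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $C\ge1$ be such that the first problem has at most $Ck$ agents and the reduction takes time $O((N2^{N/k})^C)$. Fix $n\ge C$ and put $k=\lfloor n/C\rfloor\ge n/(2C)$. An algorithm with running time $O(L^{\gamma n})$ would solve all instances with $N\ge k$ in time
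\[
\mathrm{poly}(N)\cdot\big(2^{2C^2N/n}+2^{2C^2\gamma N}\big).
\]
For $\gamma=\varepsilon_0/(4C^2)$ and $n\ge 1/\gamma$, this contradicts the hypothesis. The proof for chores is the same. For the last claim take $k=N$, so that $n+m=O(N)$ and $L=\mathrm{poly}(N)$.
\end{proof}

\begin{remark}[The matching upper bound]\label{rem:upper}
The algorithm of~\cite{BS24} spends polynomial time on each graph that links every chore $j$ to the agents minimizing $\tau_id_{i,j}$, for some weights $\tau\in\R^n_{>0}$. These graphs are determined by the faces of an arrangement of at most $mn^2$ hyperplanes in $\R^n$, so they can be listed in time $L^{O(n)}$. The agent-item parity of~\cite{BS24} gives $L^{O(m)}$.
\end{remark}

The next proof uses the reformulation of chores as goods from~\cite{BMSY17}.

\begin{corollary}\label{cor:goods}
Under ETH for CLS, the bounds of Theorem~\ref{th:main} also hold for finding an exact equilibrium of an exchange economy with $n$ agents, $m$ goods, and utilities of the form $\sum_j d_{i,j}\min\{x_{i,j},2\}$, even if an equilibrium is promised to exist.
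\end{corollary}

\begin{proof}
Take a chore division problem with $\sum_ib_i=1$ and endow agent $i$ with $2-b_i$ units of every good. Each good has supply $2n-1$. If $\vec z$ is competitive, then $x_{i,j}=2-z_{i,j}$ is an equilibrium at the same prices.

Conversely, consider any equilibrium. Prices are positive, since a free good would have demand at least $2n$. Normalize their sum to $1$. No agent can afford two units of every good, so each spends her whole income and has $x_{i,j}\le2$. Thus $z_{i,j}=2-x_{i,j}$ is an allocation with $\sum_jp_jz_{i,j}=b_i$. In particular, all $x_{i,j}\ge1$. If $z_{i,j}>0$ and $p_{j'}/d_{i,j'}>p_j/d_{i,j}$, agent $i$ would gain by trading some of good $j'$ for good $j$. Hence $\vec z$ is competitive.
\end{proof}

\section{From Lines to a Function of a Few Variables}\label{sec:function}

\subsection{Programs with knapsack gates}

A \emph{program} has $O(1)$ real inputs and $O(1)$ gates. Gate $g$ computes $e_g=F_g(s_g)$, where $s_g$ is an affine function of the inputs and earlier gate values. The function $F_g$ is either $s\mapsto s_+$ or $F_\theta$ with $|\theta|=O(N)$. Outputs are affine in the inputs and gate values, and all constants are moderate. Programs can take minima, maxima, medians, and absolute values, using $\min\{a,b\}=a-(a-b)_+$ and $|a|=2a_+-a$.

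A \emph{$\delta$-slope} of $F$ at $s$ is any number between the smallest and the largest slope of $F$ on $[s-\delta,s+\delta]$. A \emph{$\delta$-gradient} of a polynomial in the inputs and gate values is a vector obtained by the chain rule, with the derivative of each gate replaced by one of its $\delta$-slopes at $s_g$.

\begin{lemma}\label{lm:circuit}
Let a Boolean circuit of size $O(N)$ map each vertex $v$ to a nonnegative integer $C(v)$. There is a program with three gates that outputs $C(v)$ on every input $u$ with $|u-v|\le1/3$. At these inputs, all its $\delta$-gradients with $\delta\le1/20$ are zero.
\end{lemma}

\begin{proof}
A single gate can pass from an integer to a subset sum, or back.

\emph{Encoding.} Let $\theta$ be superincreasing and $\rho=1/(10\sum_i\theta_i)$. On the vertical piece of $\Gamma_{\rho\theta}$ indexed by $v$, the sum $e+f$ covers $[v-\frac25,v+\frac25]$. So $F_{\rho\theta}(u)/\rho=\theta(v)$ on this interval.

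\emph{Decoding.} Let $\Theta$ be a superincreasing sequence of integers. Then $\theta_i=2\Theta_i-2^i$ is superincreasing, and the point $(\theta(v),v)\in\Gamma_\theta$ has coordinate sum $2\Theta(v)$. So $v=2\Theta(v)-F_\theta(2\Theta(v))$.

Assume that the circuit consists of NAND gates. Number its nodes $1,\dots,q$ in topological order, starting with the $r$ inputs from most to least significant. Let $a_g$ be the value of node $g$. A gate $g$ with inputs $g',g''$ satisfies $2a_g+c_g+a_{g'}+a_{g''}=3$ for a unique auxiliary bit $c_g$. Put $\omega_g=8^{q-g}$ and consider the linear form
\[
\sum_{g\le r}\omega_ga_g+\sum_{g>r}\omega_g\,(2a_g+c_g+a_{g'}+a_{g''}).
\]
Order the bits as $a_1,\dots,a_r,a_{r+1},c_{r+1},\dots,a_q,c_q$, from most to least significant. The coefficients of all bits with index above $g$ sum to at most $5\sum_{g'>g}\omega_{g'}<\omega_g$. The coefficient of $c_g$ is $\omega_g$. That of $a_g$ is at least $2\omega_g$ for a gate and at least $\omega_g$ for an input. So the coefficients form a superincreasing sequence $\Theta$.

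Let $\hat v$ be the integer whose digits are these bits in the computation on input $v$. Then
\[
\Theta(\hat v)=\sum_{g\le r}\omega_ga_g+3\sum_{g>r}\omega_g .
\]
One encoding gate computes the right-hand side from $u$, and a decoding gate yields $\hat v$. Finally, $C(v)=\sum_i\lambda_i\hat v_i$ for moderate integers $\lambda_i\ge0$. For $A=1+\sum_i\lambda_i$, the sequence $\theta_i=A2^i+\lambda_i$ is superincreasing, and a second encoding gate gives $C(v)=\theta(\hat v)-A\hat v$.

The input enters only through the first gate, which is constant on $[u-\delta,u+\delta]$. So all $\delta$-gradients vanish.
\end{proof}

One more gate measures the distance to the nearest vertex, which we denote by $[u]$. For $\theta=(1,2,4,\dots,U/2)$ and $0\le u\le U-1$, the definition of $\Gamma_\theta$ gives
\begin{equation}\label{eq:dist}
\dist(u,\Z)=F_\theta(2u+\tfrac12)-u .
\end{equation}

\subsection{Lines as valleys}

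We draw each line as the trajectory of a point $(u,w)$ moving in time $t$. To traverse an edge, first $w$ moves to the new vertex and then $u$ follows.

Put $J=U+1$ and $\tau(v)=2J\cdot V(v)$. For an edge $v\to v'$, let
\[
\psi_{v,v'}(t)=\operatorname{median}\big\{v-(t-\tau(v)-1)_+,\ \ v',\ \ v+(t-\tau(v)-1)_+\big\}.
\]
This equals $v$ until time $\tau(v)+1$ and equals $v'$ from time $\tau(v)+J-1$ on. For a line $\ell$, let $w_\ell=\psi_{v,v'}$ on $[\tau(v),\tau(v')]$ for each of its edges. The union of these intervals is the \emph{life span} of $\ell$, and we extend $w_\ell$ by constants outside it. The trajectory of $\ell$ is $\gamma_\ell(t)=(w_\ell(t-J),w_\ell(t))$. It has three properties.
\begin{enumerate}
\item[(a)] Split the time of an edge $v\to v'$ into $I_1=[\tau(v),\tau(v)+J]$ and $I_2=[\tau(v)+J,\tau(v')]$. Within distance $1$ of $I_1$, we have $\gamma_\ell(t)=(v,\psi_{v,v'}(t))$. Within distance $1$ of $I_2$, we have $\gamma_\ell(t)=(\psi_{v,v'}(t-J),v')$.
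\item[(b)] Outside the interior of the life span, $\gamma_\ell(t)=(v,v)$ for an endpoint $v$ of $\ell$.
\item[(c)] Distinct lines satisfy $\|\gamma_\ell(t)-\gamma_{\ell'}(t)\|_1\ge1$ for all $t$. Indeed, if $t\bmod 2J\le J$, the first coordinate of every trajectory is a vertex of its own line. Otherwise the second one is.
\end{enumerate}

Let $Y=[0,T]\times[0,U-1]^2$, where $T=2J\cdot2^N$. For $\vec y=(t,u,w)\in Y$, define
\begin{align*}
\pi_1&=\dist(u,\Z)+|w-\psi_{v,v'}(t)|+\dist(t,I_1)+|\chi_1|,\\
\pi_2&=\dist(w,\Z)+|u-\psi_{v,v'}(t-J)|+\dist(t,I_2)+|\chi_2| .
\end{align*}
In $\pi_1$, the numbers $v,v',V(v),V(v')$ describe the edge leaving $[u]$, and $\chi_1$ is $0$ if this edge exists and $1$ otherwise. They are computed from $u$ by Lemma~\ref{lm:circuit}. In $\pi_2$, they describe the edge entering $[w]$ and are computed from $w$. We use~\eqref{eq:dist} and $\dist(t,[a,b])=(a-t)_++(t-b)_+$, so both functions are programs.

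Far from the integers, the programs of Lemma~\ref{lm:circuit} return meaningless values. This does no harm because every summand is nonnegative. If $\pi_i<1/3$, its first summand is below $1/3$, so the values are correct and the edge exists. By (a), for the line $\ell$ containing this edge,
\begin{equation}\label{eq:tube}
\pi_i=\|(u,w)-\gamma_\ell(t)\|_1+\dist(t,I_i).
\end{equation}

Put $\pi=\min\{\pi_1,\pi_2\}$. Let $\Lambda\ge1$ be a moderate bound on the entries of all vectors obtained from $\pi$ by the chain rule with slopes in $[0,1]$. Set $\varepsilon=1/(100\Lambda)$ and $\delta=\varepsilon/2$, and define
\[
\beta=(2-10\pi)_+-(1-10\pi)_+,\qquad \Phi=t+\varepsilon(u+w)-(2t+1)\beta .
\]
Near a trajectory, $\beta=1$ and $\Phi$ decreases with time. Far from all trajectories, $\beta=0$ and $\Phi$ decreases towards the origin, where the line of vertex $0$ begins. Call $\vec y\in Y$ \emph{stationary} if some $\delta$-gradient $\nabla\Phi$ at $\vec y$ satisfies
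\begin{equation}\label{eq:stat}
\langle\nabla\Phi,\vec y'-\vec y\rangle\ge-\delta\|\vec y'-\vec y\|_1\qquad\text{for all }\vec y'\in Y.
\end{equation}

\begin{lemma}\label{lm:valley}
If $(t,u,w)$ is stationary, then $[u]$ is a solution.
\end{lemma}

\begin{proof}
Suppose it is not. The $\delta$-gradient in~\eqref{eq:stat} has the form
\[
\nabla\Phi=(1-2\beta,\ \varepsilon,\ \varepsilon)+(2t+1)\,\kappa\,\nabla\pi ,
\]
where $\kappa$ is ten times the difference of the slopes of the two gates in $\beta$. We have $\kappa\ge0$. Moreover, $\kappa=0$ unless $\frac1{20}\le\pi\le\frac14$, and $\kappa=10$ if $\delta<\beta<1-\delta$.

\emph{The slopes of a valley.} Assume $\kappa>0$. The vector $\nabla\pi$ is a convex combination of $\delta$-gradients of those $\pi_i$ with $\pi_i\le\pi+\delta<1/3$. They satisfy~\eqref{eq:tube}, with the same line $\ell$ by (c). Let $\vec c=(t,\gamma_\ell(t))\in Y$ and $\rho=\|\vec y-\vec c\|_1<1/3$.

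The time $t$ lies in the life span of $\ell$. Otherwise $[u]$ is an endpoint by (b), and it is not $0$ because $t\ge0=\tau(0)$. So $t$ belongs to an interval $I_i$ of some edge of $\ell$. By (a), this is the edge used by $\pi_i$, and $\pi_i=\rho$. Hence $\rho\ge\pi\ge1/20$.

By Lemma~\ref{lm:circuit}, only the first two summands of a function $\pi_i<1/3$ contribute to the $(u,w)$-part of its $\delta$-gradient. Each contributes a number in $[-1,1]$. That number is the sign of the corresponding coordinate of $\vec y-\vec c$ whenever this coordinate exceeds $\delta$ in absolute value. Therefore
\begin{equation}\label{eq:slope}
\langle\nabla\pi,\vec y-\vec c\rangle\ge\rho-4\delta\ge\rho/2 .
\end{equation}
Taking $\vec y'=\vec c$ in~\eqref{eq:stat} gives $(2t+1)\kappa\le2(\varepsilon+\delta)=3\varepsilon$.

\emph{The direction of time.} The last bound also holds if $\kappa=0$. So $\kappa<10$, which means that $\beta\le\delta$ or $\beta\ge1-\delta$. Also, the first entry of $\nabla\Phi$ is within $3\varepsilon\Lambda=0.03$ of $1-2\beta$.

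If $\beta\ge1-\delta$, this entry is below $-\delta$, and~\eqref{eq:stat} forces $t=T$. But then $t$ is at distance more than $1$ from every life span, so $\pi\ge1/3$ by~\eqref{eq:tube} and $\beta=0$, a contradiction.

If $\beta\le\delta$, the entry exceeds $\delta$, and~\eqref{eq:stat} forces $t=0$. If $\kappa=0$, it also forces $u=w=0$, since $\varepsilon>\delta$. But $\beta=1$ at the origin. If $\kappa>0$, then $[u]$ is an endpoint of $\ell$ by (b), so $[u]=0$ and $\vec c$ is the origin. By~\eqref{eq:slope}, $\langle\nabla\Phi,\vec c-\vec y\rangle\le-\varepsilon\rho<-\delta\rho$, which contradicts~\eqref{eq:stat}.
\end{proof}

\subsection{Replacing gates by penalties}

For each gate $g$, introduce two independent variables $e_g,f_g\in[-B_g,B_g]$. Here $B_g$ is $1$ plus the maximum of $|s_g|$ over $Y$ and the ranges of the earlier variables. It is moderate. From now on, $s_g$ and $\Phi$ are polynomials in $\vec y$ and the variables $e_g$, of degree one and two respectively. Let $h_g$ be the convex function of the staircase of gate $g$. For a weight $W\ge1$, define on this box
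\[
H=\Phi+W\sum_g\Big[h_g(e_g)+h_g^*(f_g)+\tfrac12(e_g-s_g)^2+\tfrac12(f_g-s_g)^2-\tfrac12s_g^2\Big].
\]
The choice of penalty comes from Moreau's identity: the minimum of a bracket over $e_g,f_g$ does not depend on $s_g$.

Collecting all $q=O(1)$ variables into a vector $\xi$, we can write
\begin{equation}\label{eq:H}
H(\xi)=Q(\xi)+\sum_{i=1}^qG_i(\xi_i).
\end{equation}
Here $Q$ is quadratic, and $G_i$ is convex and finite exactly on a bounded closed interval of positive length. On this interval, $G_i$ is zero, $Wh$, or $Wh^*$, where $h$ belongs to a knapsack staircase. Call $\xi$ \emph{$\delta'$-critical} if there is a vector $\nu$ with $\|\nu\|_\infty\le\delta'$ and $\nu_i\in\partial Q/\partial\xi_i+\partial G_i(\xi_i)$ for all $i$.

\begin{lemma}\label{lm:lift}
There are moderate $W$ and $\delta'>0$ such that the $\vec y$-part of every $\delta'$-critical point of $H$ is stationary.
\end{lemma}

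\begin{proof}
Let $\nu_g,\nu_g'$ be the entries of $\nu$ for $e_g,f_g$. Put
\begin{equation}\label{eq:back}
\varphi_g=W(s_g-e_g-f_g),\qquad \lambda_g=\frac{\partial\Phi}{\partial e_g}+\sum_{g'>g}\varphi_{g'}\frac{\partial s_{g'}}{\partial e_g}.
\end{equation}
Thus $\varphi_g$ is the derivative of the $g$-th penalty in $s_g$. Let $K$ be a moderate bound on all $|\lambda_g|$ that follows from~\eqref{eq:back} if $|\varphi_{g'}|\le|\lambda_{g'}|+3$ for the later gates. It does not depend on $W$ or $\delta'$. Take $\delta'\le1$ and $W=(K+1)/\delta'$.

We go through the gates from last to first, and assume inductively that $|\lambda_g|\le K$. Then
\[
s'=s_g-(\lambda_g-\nu_g)/W\qquad\text{and}\qquad s''=s_g+\nu_g'/W
\]
are within $\delta'$ of $s_g$. Criticality says that $e_g$ minimizes $h_g(e)+\frac12(e-s')^2$ and $f_g$ minimizes $h_g^*(f)+\frac12(f-s'')^2$ over $[-B_g,B_g]$. Since $F_g(0)=0$, the unconstrained minimizers~\eqref{eq:prox} lie in this interval. So $e_g=F_g(s')$ and $f_g=s''-F_g(s'')$. Consequently,
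\[
\varphi_g=W\big(F_g(s'')-F_g(s')\big)-\nu_g'=\sigma_g(\lambda_g-\nu_g+\nu_g')-\nu_g',
\]
where $\sigma_g\in[0,1]$ is a $\delta'$-slope of $F_g$ at $s_g$. This gives
\[
|e_g-F_g(s_g)|\le\delta'\qquad\text{and}\qquad|\varphi_g-\sigma_g\lambda_g|\le3\delta',
\]
and the induction continues.

By the first inequality, all $e_g$ and $s_g$ are within $2^{O(N)}\delta'$ of the values that the program computes on input $\vec y$. For a small enough moderate $\delta'$, each $\sigma_g$ is therefore a $\delta$-slope at the exact value of $s_g$. The gradient of $Q$ in $\vec y$ equals $\partial\Phi/\partial\vec y+\sum_g\varphi_g\,\partial s_g/\partial\vec y$. With exact gate values and $\varphi_g=\sigma_g\lambda_g$, this formula and the recursion for $\lambda_g$ are the chain rule for $\Phi$. By the second inequality, the gradient is within $2^{O(N)}\delta'$ of a $\delta$-gradient of $\Phi$. For small enough moderate $\delta'$, criticality in $\vec y$ now gives~\eqref{eq:stat}.
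\end{proof}

\section{Networks with Few Nodes}\label{sec:network}

A \emph{network} has a real variable $x_i$ at each node and an \emph{energy}
\[
E(\vec x)=\langle\vec c,\vec x\rangle+\sum_a w_a\,(x_{i_a}-x_{j_a}-r_a)_+,\qquad w_a>0,\quad i_a\neq j_a,\quad \sum_ic_i=0 .
\]
The terms indexed by $a$ are called \emph{hinges}. The energy is convex and is unchanged by a common shift of the variables. Many hinges may join the same two nodes.

\begin{definition}
A network with terminal nodes $s,t$ \emph{traces} a bounded staircase $\Gamma$ if for every $(e,f)\in\Gamma$ there is $\vec x$ with $x_t-x_s=e$ and $f\cdot(\one_t-\one_s)\in\partial E(\vec x)$.
\end{definition}

Such an $\vec x$ minimizes $E$ subject to $x_t-x_s=e$, and $f$ is a subgradient of this minimum as a function of $e$. So, over the horizontal range of $\Gamma$, the minimal energy is an antiderivative of the staircase. One may think of $e$ as a voltage and $f$ as a current. Any bounded staircase is traced by two nodes with a linear term and one hinge per vertical piece.

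\subsection{Unfolding a walk}

Consider a walk along a staircase that consists of $M$ \emph{legs}, alternately forward and backward. Its \emph{unfolding} is the staircase obtained by replacing every displacement $(de,df)$ by $(|de|,|df|)$. The unfolding may start at any point.

\begin{lemma}\label{lm:unfold}
If a network traces $\Gamma$, then the unfolding of any walk along $\Gamma$ with $M$ legs is traced by a network with two more nodes and at most $2M$ more hinges.
\end{lemma}

\begin{proof}
Write the walk as $e=e^+-e^-$ and $f=f^+-f^-$, where all four functions are nondecreasing, $e^+,f^+$ change only on forward legs, and $e^-,f^-$ change only on backward legs. Choose their initial values so that the unfolding is $(e^++e^-,\,f^++f^-)$.

On each leg, one coordinate of the curve $(e^+,f^-)$ is constant, and the same is true of $(e^-,f^+)$. So both curves are staircases, with at most $M$ vertical pieces together. Let $s,t$ be the old terminals. Add new terminals $s',t'$ and four two-node networks. Those with terminals $(s',t)$ and $(s,t')$ trace $(e^+,f^-)$. Those with terminals $(s',s)$ and $(t,t')$ trace $(e^-,f^+)$.

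At any moment of the walk, put
\[
x_{s'}=0,\qquad x_s=e^-,\qquad x_t=e^+,\qquad x_{t'}=e^++e^- .
\]
Then $x_t-x_s=e$, so the old nodes can be placed to realize $(e,f)$. Each new network also has the required difference between its terminals. The five subgradients add up to
\[
(f^+-f^-)(\one_t-\one_s)+f^-(\one_t-\one_{s'}+\one_{t'}-\one_s)+f^+(\one_s-\one_{s'}+\one_{t'}-\one_t),
\]
which equals $(f^++f^-)(\one_{t'}-\one_{s'})$.
\end{proof}

\begin{lemma}\label{lm:compress}
Let $\theta$ be superincreasing and $k\ge1$. Any bounded part of $\Gamma_\theta$ is traced by a network with at most $2k+2$ nodes and $2+2k\cdot2^{\lceil|\theta|/k\rceil}$ hinges. The same holds after transposing or translating the staircase, or scaling its axes by positive factors.
\end{lemma}

\begin{proof}
Split $\theta$ into at most $k$ consecutive blocks of length at most $\lceil|\theta|/k\rceil$, and add the blocks in increasing order. Translate the knapsack staircase of each prefix so that it is symmetric about the origin. Its unit steps are then at the signed sums $\sum_i\pm\theta_i/2$ of the prefix. Cut all these staircases at $|e|=B$, for a large $B>\sum_i\theta_i$. The empty prefix gives a single step.

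Let $\Gamma$ be the current staircase and $X$ the set of locations of its steps. Let $c_1<\dots<c_M$ be the signed sums of the next block. The next staircase has steps at the sets $c_i+X$. These lie in disjoint intervals, since $\theta$ is superincreasing. As $X$ is symmetric, they are separated by the midpoints $m_i=(c_i+c_{i+1})/2$. Put $m_0=-B$ and $m_M=B$.

As $e$ runs through $[m_{i-1},m_i]$, walk along $\Gamma$ with horizontal coordinate $(-1)^{i-1}(e-c_i)$. This coordinate stays in $[-B,B]$. Consecutive legs meet on an outer horizontal piece of $\Gamma$, because $m_i-c_i=-(m_i-c_{i+1})$. The $i$-th leg passes a step exactly when $e\in c_i+X$. So the unfolding of the walk is the next staircase, and Lemma~\ref{lm:unfold} applies.

Unfolding commutes with transposition and scaling, and its starting point is arbitrary. The transpose of a single step needs two hinges. This gives the last claim.
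\end{proof}

\subsection{Balanced points}

Declare a nonempty set of nodes \emph{heavy} and the others \emph{light}. Add \emph{walls} $x_i-x_j\le R_{i,j}$ with $R_{i,j}>0$ for all $i\ne j$, and let $\widehat E$ equal $E$ inside the walls and $+\infty$ outside. Let $\vec x^{\mathrm h}$ be $\vec x$ with its light coordinates replaced by zeros. Call $\vec x$ \emph{balanced} if $\vec x^{\mathrm h}\in\partial\widehat E(\vec x)$.

\begin{lemma}\label{lm:network}
For $1\le k\le N$, one can construct in time $(N2^{N/k})^{O(1)}$ a network with walls, $O(k)$ nodes, and $k\cdot2^{O(N/k)}$ hinges, such that every balanced point gives a $\delta'$-critical point of $H$.
\end{lemma}

\begin{proof}
Translate the variables in~\eqref{eq:H} so that the domain of $G_i$ is $[-R_i,R_i]$, and let $B=2\max_iR_i$. The heavy nodes are $0,\dots,q$. We set $\xi_i=x_i-x_0$ and $R_{i,0}=R_{0,i}=R_i$. Every quadratic form in $\xi$ is a combination of squared differences, so
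\[
Q=\mathrm{const}+\langle\vec l,\xi\rangle+\tfrac12\sum_{0\le i<j\le q}a_{i,j}(x_i-x_j)^2
\]
with moderate coefficients of either sign. Choose a moderate $\alpha>0$ such that all the numbers $\kappa_{i,j}=\kappa_{j,i}=\frac1{q+1}+\alpha a_{i,j}$ lie in $(0,1)$.

The energy is the sum of $\alpha\langle\vec l,\xi\rangle$ and $O(1)$ networks from Lemma~\ref{lm:compress}, each with its own light inner nodes.
\begin{itemize}
\item Between $0$ and $i$, place a network whose minimal energy is $\alpha G_i+\mathrm{const}$ on $[-R_i,R_i]$.
\item Between each pair of heavy nodes $i<j$, place a network tracing a staircase with equal steps that stays within $\alpha\delta'/q$ of the line $f=\kappa_{i,j}e$ for $|e|\le B+1$. This is a scaled and translated knapsack staircase for $\theta=(1,2,4,\dots)$ with $O(N)$ terms. Let $E_{i,j}(x_i-x_j)$ be its minimal energy.
\end{itemize}
The numbers of nodes and hinges are as claimed.

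Let $B'=B+\max_a|r_a|$, and set all remaining walls at $B'$ times the number of nodes. They do not affect the minimum over the light nodes. Indeed, fix heavy positions with $|\xi_i|\le R_i$, take a minimizer without these walls, and sort its coordinates. If two consecutive ones differ by more than $B'$, all heavy nodes are on one side of the gap. The energy is linear in a shift of the other side, and hence constant by minimality. So every gap can be reduced to at most $B'$.

The minimum of $\widehat E$ over the light nodes is thus, up to a constant,
\[
\overline E(x_0,\dots,x_q)=\alpha\langle\vec l,\xi\rangle+\alpha\sum_iG_i(\xi_i)+\sum_{i<j}E_{i,j}(x_i-x_j).
\]
Let $\vec x$ be balanced. The subgradient $\vec x^{\mathrm h}$ vanishes on light nodes, so $(x_0,\dots,x_q)$ is a subgradient of $\overline E$ at this same point. Shift invariance gives $x_0+\dots+x_q=0$, and so $x_i=\frac1{q+1}\sum_{j=0}^q(x_i-x_j)$. For $i\ge1$, up to an error of at most $\alpha\delta'$,
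\[
\frac1{q+1}\sum_{j\neq i}(x_i-x_j)\ \in\ \alpha l_i+\alpha\,\partial G_i(\xi_i)+\sum_{j\neq i}\kappa_{i,j}(x_i-x_j),
\]
where the sums run over heavy nodes. Cancelling the left-hand side and dividing by $\alpha$ shows that $\xi$ is $\delta'$-critical.
\end{proof}

\section{From Networks to Chore Division}\label{sec:market}

\begin{lemma}\label{lm:market}
Given a network with walls, $n$ nodes, and $M$ hinges, one can construct in polynomial time a problem with $n$ agents and $n+M$ chores, and a problem with $n$ chores and $n+M$ agents. A balanced point can be computed in polynomial time from the consumption graph of any competitive allocation of either problem.
\end{lemma}

\begin{proof}
Let $K\ge1$ bound $n$, $M$, and all $|c_i|,w_a,|r_a|,R_{i,j}$. We write $O^*(\cdot)$ to hide fixed polynomials in $K$. Let $\zeta>0$ be a small number chosen below, and let $\eta=\zeta^2$. Give node $i$ the \emph{mass} $\mu_i=1$ if it is heavy and $\mu_i=\zeta$ if it is light.

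\emph{The two problems.} There is an \emph{item} for each node and for each hinge. Item $a$ has a weight $W_a$ and an offset $A_{i,a}$ at each node $i$.
\begin{itemize}
\item The item of node $j$ has $W_j=\mu_j+\eta\big(c_j-\sum_{a:\,j_a=j}w_a\big)$, $A_{j,j}=0$, and $A_{i,j}=R_{i,j}$ for $i\ne j$.
\item The item of hinge $a$ has $W_a=\eta w_a$, $A_{i_a,a}=r_a$, $A_{j_a,a}=0$, and $A_{i,a}=2K$ for other $i$.
\end{itemize}
In the first problem, nodes are agents with budgets $\mu_i$, and items are chores with $d_{i,a}=W_a(1+\eta A_{i,a})$. Given a competitive allocation $\vec z$, define $\vec x$ by $D_i=\mu_i(1+\eta x_i)$.

In the second problem, items are agents with budgets $W_a$, and nodes are chores. Agent $a$ has disutility $\mu_i(1+\eta A_{i,a})$ for chore $i$. Given a competitive allocation, define $\vec x$ by $p_i=\mu_i(1+\eta x_i)$, and let $z_{i,a}$ denote the share of her budget that $a$ earns from chore $i$.

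For small $\zeta$, all budgets and disutilities are positive. In both problems, $\sum_iz_{i,a}=1$, and
\begin{gather}
z_{i,a}>0\quad\Longrightarrow\quad i\text{ maximizes }\frac{1+\eta x_i}{1+\eta A_{i,a}},\label{eq:choice}\\
0<\mu_i(1+\eta x_i)=\sum_aW_a(1+\chi\eta A_{i,a})\,z_{i,a}.\label{eq:load}
\end{gather}
Here $\chi=1$ in the first problem, where we use~\eqref{eq:ce}, and $\chi=0$ in the second.

\emph{The point $\vec x$ is bounded.} By~\eqref{eq:load}, every node holds a part of some item. By~\eqref{eq:choice}, the ratios of the numbers $1+\eta x_i$ are then $1+O^*(\eta)$. Summing~\eqref{eq:load} and using $\sum_aW_a=\sum_i\mu_i$ shows that their weighted average is $1+O^*(\eta)$. Hence $x_i=O^*(1)$, and~\eqref{eq:choice} gives
\begin{equation}\label{eq:lin}
z_{i,a}>0\quad\Longrightarrow\quad x_i-A_{i,a}\ge x_j-A_{j,a}-O^*(\eta)\quad\text{for all }j.
\end{equation}

\emph{Each node holds a part of its own item.} For nodes $i\ne j$, put $g_{i,j}=W_jz_{i,j}/\eta$. Subtracting $\mu_i$ from~\eqref{eq:load} and dividing by $\eta$, we get
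\begin{equation}\label{eq:flow}
\mu_ix_i=c_i-\sum_{a:\,j_a=i}w_a+\sum_{\text{hinges }a}w_az_{i,a}+\sum_{j\ne i}(g_{i,j}-g_{j,i})+O^*\big(\eta+\eta\max_jg_{i,j}\big).
\end{equation}
Since $\eta g_{i,j}\le W_j\le2$, the flow $g$ has net inflow $O^*(1)$ at every node. It is acyclic, because $g_{i,j}>0$ implies $x_i>x_j$ by~\eqref{eq:choice} and $R_{i,j}>0$. Therefore $g_{i,j}=O^*(1)$. The error in~\eqref{eq:flow} is then $O^*(\eta)$, and $z_{j,j}=1-O^*(\eta/\zeta)>0$.

Applying~\eqref{eq:lin} to $z_{j,j}$ gives $x_i-x_j\le R_{i,j}+O^*(\eta)$ for all $i\neq j$. So, by~\eqref{eq:lin} again, a node with offset $2K$ holds no part of a hinge item. Writing $f_a=z_{i_a,a}$, we have $z_{j_a,a}=1-f_a$.

\emph{Rounding.} We have shown that $(\vec x,f,g)$ satisfies the following conditions up to errors $O^*(\zeta)$:
\[
\vec x^{\mathrm h}=\vec c+\sum_aw_af_a(\one_{i_a}-\one_{j_a})+\sum_{i\ne j}g_{i,j}(\one_i-\one_j),\qquad 0\le f_a\le1,\quad g_{i,j}\ge0,\quad x_i-x_j\le R_{i,j},
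\]
\[
\big[f_a=0\text{ or }x_{i_a}-x_{j_a}\ge r_a\big],\quad \big[f_a=1\text{ or }x_{i_a}-x_{j_a}\le r_a\big],\quad\big[g_{i,j}=0\text{ or }x_i-x_j\ge R_{i,j}\big].
\]
Without errors, they say that $\vec x$ is balanced. The consumption graph tells us whether the first alternative in a bracket holds. Keep it if so, and keep the second otherwise. The result is a linear system whose coefficients depend only on the network.

The least uniform error with which this system can be satisfied is the value of a linear program. It is either zero or at least $2^{-\mathrm{poly}(\ell)}$, where $\ell$ is the encoding length of the network~\cite[Chapter~10]{Sch86}. This bound is the same for every choice of alternatives. We can thus fix $\zeta$ in advance, with polynomially many bits, so that the errors $O^*(\zeta)$ are below it. The system is then feasible, and solving it gives a balanced point.
\end{proof}

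\section{An Algorithm for Bounded Ratios}\label{sec:fpt}

We now prove Theorem~\ref{th:fpt}. Normalize budgets and price vectors to have sum $1$. For $\vec p>0$, put
\[
\beta_i(\vec p)=\max_j\frac{p_j}{d_{i,j}},\qquad \Psi(\vec p)=\sum_ib_i\ln\beta_i(\vec p).
\]
Since $1/(m\max_jd_{i,j})\le\beta_i\le1/\min_jd_{i,j}$, the range of $\Psi$ has length at most $\ln(m\Delta)$. Let $G(\vec p)$ be the bipartite graph on all agents and chores formed by the pairs attaining these maxima. Call $\vec p$ a \emph{corner} if $G(\vec p)$ is connected. A corner is determined by a spanning tree, so it has polynomially many bits.

\textbf{The algorithm.} Start from equal prices and repeat the following.
\begin{enumerate}
\item Find a flow $f\ge0$ that minimizes $\sum_{i,j}f_{i,j}\ln d_{i,j}$ among flows with row sums $\vec b$ and column sums $\vec p$, together with an optimal basis. Exponentiating the dual variables of the chores and normalizing gives a corner $\vec p'$ such that $f$ is supported on $G(\vec p')$.
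\item If $f$ is supported on $G(\vec p)$, output $z_{i,j}=f_{i,j}/p_j$, which is competitive. Otherwise replace $\vec p$ by $\vec p'$.
\end{enumerate}

A round takes polynomial time. Indeed, each reduced cost is the logarithm of a rational with polynomially many bits, so it is zero or at least $2^{-\mathrm{poly}(L)}$ in absolute value. A basis that is optimal for costs rounded to polynomial precision is therefore optimal for the true costs.

If a round is not the last, then $\Psi(\vec p)>\sum f_{i,j}\ln(p_j/d_{i,j})$, while $\Psi(\vec p')=\sum f_{i,j}\ln(p_j'/d_{i,j})$. By Pinsker's inequality,
\begin{equation}\label{eq:gain}
\Psi(\vec p)-\Psi(\vec p')>\sum_jp_j\ln\frac{p_j}{p_j'}\ge\frac12\|\vec p-\vec p'\|_1^2 .
\end{equation}
So no corner is visited twice. A single step may be extremely short, and we must show that short steps cannot go on for long.

Fix the marginals on one side of the market (agents or chores), with sum $1$ and each at least $w>0$. Let the other side have $k$ members. The \emph{cell} of a corner $\vec p$ is the set of marginals on the other side that are attained by flows supported on $G(\vec p)$.

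\begin{lemma}\label{lm:pack}
At most $(4k)^{k-1}$ corners have a cell within $\ell_\infty$-distance $w$ of a given point.
\end{lemma}

\begin{proof}
For $k=1$ there is only one corner. Let $k\ge2$, and view cells as subsets of $\R^{k-1}$ by dropping the last coordinate. On the cell of a corner, the optimal transportation cost is affine, and its slope determines the dual variables of the variable side up to a common shift. These determine the corner, since $p_j=\min_i\beta_id_{i,j}$ at a corner. Hence distinct corners have cells with disjoint interiors.

Take a corner as in the statement and a flow on its graph whose marginal is within $w$ of the given point. The graph is connected, so there is a tree on the $k$ members in which the ends $j,j'$ of each edge have a common neighbor $a$ on the fixed side. For each tree edge, withdraw an amount $w/k$ from the flow at $a$, proportionally, and divide it arbitrarily between $j$ and $j'$. Less than $w$ is withdrawn in total, so the flow stays nonnegative and its marginal moves by less than $w$.

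The resulting marginals fill a parallelepiped with sides $\frac wk(\one_j-\one_{j'})$. Its volume is $(w/k)^{k-1}$, since the incidence matrix of a tree is unimodular. These parallelepipeds have disjoint interiors and lie in one cube of side $4w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fpt}]
Let $(k,w)$ be either $(m,\min_ib_i)$ or $(n,1/(m\Delta))$, and put $K=(4k)^{k-1}$. Consider consecutive corners $\vec p^0,\dots,\vec p^{K+1}$ visited by the algorithm, and suppose that all steps between them have $\ell_1$-length at most $w/K$. For $0\le s\le K$, the graph $G(\vec p^{s+1})$ supports a flow with marginals $\vec b$ and $\vec p^s$, and $\|\vec p^s-\vec p^0\|_1\le w$.

In the first case, fix the marginals $\vec b$. Then $K+1$ distinct corners have cells within $w$ of $\vec p^0$, contrary to Lemma~\ref{lm:pack}.

In the second case, fix the marginals $\vec p^0$. At a corner, every chore is optimal for some agent, so prices differ by a factor of at most $\Delta$ and are at least $w$. Multiply column $j$ of the $s$-th flow by $p^0_j/p^s_j$. This makes its column sums $\vec p^0$ and changes each row sum by at most $w$. So $K+1$ distinct corners have cells within $w$ of $\vec b$, again a contradiction.

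By~\eqref{eq:gain}, any $K+1$ consecutive steps between corners therefore decrease $\Psi$ by at least $w^2/(2K^2)$. The number of rounds is $O\big(K^3w^{-2}(1+\ln(m\Delta))\big)$. Since $\min_ib_i\ge1/(n\Delta_b)$, both bounds follow.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Under ETH for CLS, the time needed to find one competitive allocation with arbitrary budgets is $L^{\Theta(n)}$ for few agents and $L^{\Theta(m)}$ for few chores. Two questions remain open.

\textbf{Equal budgets and few agents.} Light agents in our reduction have tiny budgets, which is what allows the networks of Section~\ref{sec:network} to behave as convex programs. Theorem~\ref{th:fpt} covers equal budgets when the chores are few or $\Delta$ is polynomially bounded. We do not know whether the problem with equal budgets and unrestricted disutilities is fixed-parameter tractable in $n$.

\textbf{The constant in the exponent.} We have not tried to optimize $\gamma$, and the lower bound says nothing about small values of $n$. Finding one equilibrium may still be polynomially faster than listing all of them.

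\end{document}
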